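# Skew Mirror Statistics for Model Alignment: FDR Control without Symmetry, and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal mirror statistics select aligned model outputs by centering predicted scores at the null mean and counting the left tail. They need few labels and tolerate heteroskedasticity, but they require symmetric null scores. We ask what the left tail can certify when the nulls are centered but skewed. We construct a procedure that controls the false discovery rate (FDR) in finite samples for independent nulls whose laws are arbitrary mixtures of log-concave densities with a common mean. The number of labels it needs does not depend on the test size.

We then determine the price of allowing skewness, for every log-concave noise law with full support. For Gaussian noise and $k$ signals among $m$ units, the sharp boundary moves from $\sqrt{2\log(m/k)}$ to $\sqrt{2\log(m/k)}+\sqrt{\log\log(m/k)}$. Weak signals, which are harmless under symmetry, can now mask strong ones and raise the boundary to $\{\frac23\log(m/k)\}^{3/2}$. One procedure attains these boundaries adaptively, and no valid procedure improves on them.

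## 1 Introduction

Before the outputs of a foundation model are used, one would like to select those that agree with expert judgment while controlling the proportion of mistakes. Conformal selection does this by ranking predicted alignment scores against labeled examples (Jin & Candès, 2023; Gui et al., 2024). It requires exchangeability, and it needs many labels when few outputs can be selected.

The paper *Conformal Mirror Statistics for Model Alignment* (henceforth CMS) uses the calibration labels only to estimate the null mean. Scores far below this mean then stand in for null scores far above it. The argument depends on symmetry of the null scores.

Symmetry is fragile here, because the null population is obtained by truncating the true alignment score. If the true and predicted scores are jointly Gaussian and positively correlated, the null score is asymmetric at every truncation level. Log-concavity, in contrast, survives truncation. This suggests a question. *If the nulls share a mean but have unknown and unequal scales and skewness, can the left tail still certify the right tail, and at what cost in power?*

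We answer it with *Skew Mirror Statistics* (SMS). The left tail of a centered log-concave law limits how slowly its right tail can decay. SMS combines this information with the number of scores just below the selection threshold.

### 1.1 Main Results

- **FDR control without symmetry:** A tail version of Grünbaum's inequality gives finite-sample FDR control for non-exchangeable, heteroskedastic and skewed nulls. At level $0.1$, eight labeled misaligned outputs suffice for calibration at any test size (Theorem 3.5).

- **A small price when all signals are strong:** We locate the selection boundary for every log-concave noise law with full support. For Gaussian noise, the price of allowing skewness is $\sqrt{\log\log(m/k)}$, up to an additive $o(1)$ (Theorem 3.6).

- **Masking by weak signals:** We find the exact first-order boundary as a function of the number of weak signals. Below it, there are configurations in which a valid procedure selects anything at all with probability at most $\alpha+o(1)$ (Theorem 3.7).

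## 2 Related Literature

**Mirror statistics.** The mirror threshold is due to Barber & Candès (2015); Dai et al. (2023) combine it with data splitting. Arias-Castro & Chen (2017) show that it attains the first-order sparse selection boundary under an unknown symmetric null. Recent work on local false discovery rates keeps this assumption (Xiang et al., 2026). The robustness bounds of Barber et al. (2020) and Zhang (2026) charge for departures from sign symmetry through conditional sign odds. In our class these odds can be infinite.

**Unknown nulls and sharp boundaries.** For a known Gaussian null, Abraham et al. (2024) locate the boundary at $\sqrt{2\log(m/k)}+O(1)$. Roquain & Verzelen (2022) treat a common null of known shape with unknown parameters. Mary & Roquain (2022) treat an arbitrary common null, for which the conformal procedure needs about $m/(\alpha k)$ labeled nulls. Arias-Castro & Jiang (2021) estimate a single log-concave background component. Our nulls may all differ, so their average need not be log-concave. To our knowledge, neither a finite-sample procedure nor the selection boundary was known for this class.

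**Tools.** Our tail inequality builds on Grünbaum (1960) and on the hazard-rate comparisons of Barlow & Marshall (1964). Dümbgen et al. (2017) use related concavity properties to sharpen confidence bands for one distribution. Turning a confidence band into a false discovery bound follows Genovese & Wasserman (2004). Our lower bounds decompose one mixture in two ways, as do those of Roquain & Verzelen (2022).

## 3 Methodology

### 3.1 Problem Settings and Preliminaries

An output for a prompt $X$ is misaligned if its true alignment score satisfies $A\le c$. A predictor $g$ of $A$ is fitted on separate training data. We condition on these data and on which units are misaligned.

Let $Y_1,\dots,Y_n$ be the predicted scores of the misaligned calibration units, and let $Z_1,\dots,Z_m$ be the predicted scores of the test units. Write $\mathcal H_0\subseteq[m]$ for the misaligned test units. A procedure maps $(Y,Z)$, possibly with independent randomization, to a set $\widehat S\subseteq[m]$. Its error is
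$$\mathrm{FDP}=\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$
The target level $\alpha\in(0,1)$ is fixed, and we put $\delta=\alpha/3$.

If a random variable $U$ has a log-concave density, then its distribution function $G$ and survival function $\bar G=1-G$ are log-concave (Prékopa, 1973). Since $G(U)$ is uniform, Jensen's inequality gives Grünbaum's inequality:
$$G(\mathbb EU)\ge1/e,\qquad \bar G(\mathbb EU)\ge1/e. \tag{1}$$

### 3.2 Skew Mirror Statistics

**Limitations of the symmetric mirror.** Suppose all units are null, with i.i.d. scores from a fixed Gamma law. These scores are bounded below and unbounded above. Beyond some threshold, the left count is therefore zero while the right count grows with $m$. The FDR of the mirror rule tends to one, with or without a $+1$ correction. A large shape parameter makes this law arbitrarily close to symmetric in Kolmogorov distance.

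To repair the rule, we first center conservatively. Assume $(1-1/e)^n\le\delta$. Let $i_0$ be the largest integer with $\mathbb P\{\mathrm{Bin}(n,1/e)<i_0\}\le\delta$, and let $\widehat\mu$ be the $i_0$-th largest $Y_i$. Set
$$M_j=Z_j-\widehat\mu .$$

Next we replace the left count by a weighted count. For a threshold $\tau>0$ and parameters $0\le x<\tau$, $a>0$ and $0<p\le1/10$, define
$$\psi_p(z)=\max\{z/3,\ (1-2p)z-1\},\qquad \omega=\frac1{e^{\psi_p((\tau-x)/a)}-1},$$
$$K(y)=\frac1p\,e^{-\psi_p(\tau/|y|)}\,I\{y<-a\}+\omega\,I\{x<y\le\tau\}. \tag{2}$$
The two terms account for two kinds of nulls.

(i) A null with scale larger than $a$ shows itself in the left tail. The first term charges for its probability of exceeding $\tau$.

(ii) A null with scale at most $a$ cannot put mass above $\tau$ without also putting mass in $(x,\tau]$. The second term charges for this.

With $B=1/p+\omega$ and $\lambda=\sqrt2+\sqrt{\log\{m(m+1)/\delta\}}$, we bound the number of false selections by
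$$\widehat V(\tau)=\inf_{x,a,p}\Bigg\{\sqrt{\sum_{j=1}^mK(M_j)}+\lambda\big(1+\sqrt B\big)\Bigg\}^2. \tag{3}$$

---

**Algorithm 1** Skew mirror statistics

**Require:** Scores $Y_1,\dots,Y_n$ and $Z_1,\dots,Z_m$; level $\alpha$.

1. Compute $\widehat\mu$ and $M_1,\dots,M_m$.
2. Call $\tau>0$ admissible if $\widehat V(\tau)\le\delta\,\#\{j:M_j>\tau\}$.
3. Return the largest set $\widehat S=\{j:M_j>\tau\}$ with $\tau$ admissible, or $\varnothing$ if there is none.

---

Let $\mathcal C_\mu$ be the class of mixtures of log-concave densities that each have mean $\mu$.

**Assumption 3.1** (Centered nulls). *For some unknown $\mu$, the variables $Y_1,\dots,Y_n$ and $(Z_j)_{j\in\mathcal H_0}$ are independent, and each has a law in $\mathcal C_\mu$. These laws may all differ. The non-null scores are arbitrary.*

*Remark* 3.2 (On the class of nulls). If $(g(X),A)$ has a log-concave density, then so does $g(X)$ given $A\le c$, by Prékopa's theorem. Mixtures allow latent heteroskedasticity and heavy tails. In particular, $\mathcal C_\mu$ contains every unimodal density symmetric about $\mu$, since such a density is a mixture of uniforms. It does not contain every symmetric density.

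*Remark* 3.3 (On the need for a shape condition). A common mean alone is not enough, by the argument of Bahadur & Savage (1956). Every law is arbitrarily close in total variation to one with mean $\mu$. A procedure valid for all such nulls would select something with probability at most $\alpha$, whatever the laws of the independent test scores.

The following inequality takes the place of symmetry.

**Proposition 3.4** (Skew mirror inequality). *Let the law of $U$ be a mixture of log-concave densities with nonpositive means. For all $\tau,x,a,p$ as above,*
$$\mathbb P(U>\tau)\le\mathbb E\,K(U).$$

**Theorem 3.5** (Finite-sample FDR control). *Under Assumption 3.1, with probability at least $1-2\delta$,*
$$\#\{j\in\mathcal H_0:M_j>\tau\}\le\widehat V(\tau)\qquad\text{for all }\tau>0 .$$
*Consequently, Algorithm 1 satisfies $\mathrm{FDR}\le\alpha$.*

The guarantee persists if $(\tau,x,a,p)$ is searched over any grid, even one chosen from the data.

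### 3.3 Power and Optimality

Call a procedure *valid* if its FDR is at most $\alpha$ whenever Assumption 3.1 holds. We compare valid procedures in the location model
$$Y_i=\mu+\xi_i',\qquad Z_j=\mu+\vartheta_j+\xi_j ,$$
where $\vartheta_j=0$ for $j\in\mathcal H_0$ and $\vartheta_j>0$ otherwise. The errors are i.i.d. with distribution function $F$, mean zero, and a fixed log-concave density $f$ that is positive on $\mathbb R$.

For $w>0$, define the right and left quantiles $u(w)$ and $\ell(w)$ by
$$\bar F(u(w))=e^{-w}=F(-\ell(w)).$$
For a signal level $\theta>0$, let $S_\theta=\{j:\vartheta_j\ge\theta\}$ and
$$\mathrm{Power}_\vartheta=\mathbb E_\vartheta\frac{|\widehat S\cap S_\theta|}{|S_\theta|}.$$

Throughout, $m\to\infty$ with $(\log m)^3\le k=o(m)$, and we write $W=\log(m/k)$. The calibration size is any sequence with $(1-1/e)^n\le\delta$, and may be constant.

We first suppose that all signals are strong. Let $\Theta_1(\theta)$ consist of the vectors $\vartheta$ with between $k$ and $3k$ nonzero entries, each at least $\theta$. For $z\ge1$, put
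$$b(z)=u(W+z)+\ell(z).$$

**Theorem 3.6** (Strong signals). *Let $z=z_m\ge1$ and fix $h>0$.*

*(i) If $z-\log\ell(W)\to+\infty$ and $\theta\ge b(z)+h$, then Algorithm 1 satisfies $\inf_{\Theta_1(\theta)}\mathrm{Power}_\vartheta\to1$.*

*(ii) If $z-\log\ell(W)\to-\infty$ and $\theta\le b(z)$, then every valid procedure satisfies $\limsup\,\inf_{\Theta_1(\theta)}\mathrm{Power}_\vartheta\le\alpha$.*

We now allow weak signals. Let $s/k\to\infty$ and $s=o(m)$. Let $\Theta_2(\theta)$ consist of the vectors $\vartheta\ge0$ with at most $s$ nonzero entries, of which at least $k$ are at least $\theta$. Put $W_0=\log(m/s)$ and
$$\theta^*=\max_{W_0\le w\le W}\big\{u(w)+(W-w)\,\ell(w)\big\}. \tag{4}$$

**Theorem 3.7** (Masking by weak signals). *Fix $\eta\in(0,1)$.*

*(i) If $\theta\ge(1+\eta)\theta^*$, then Algorithm 1 satisfies $\inf_{\Theta_2(\theta)}\mathrm{Power}_\vartheta\to1$.*

*(ii) If $\theta\le(1-\eta)\theta^*$, then every valid procedure satisfies $\limsup\,\inf_{\Theta_2(\theta)}\mathbb P_\vartheta(\widehat S\ne\varnothing)\le\alpha$.*

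Algorithm 1 attains both boundaries without knowing $F$, $\mu$, $k$, $s$ or $\theta$.

*Remark* 3.8 (On the comparison with symmetry). Suppose $F$ is symmetric and $\mu$ is known. At the threshold $u(W+z)$, the expected left count is at most $ke^{-z}$. The ordinary mirror therefore has power tending to one when $\theta\ge b(z)$ for *any* $z\to\infty$, however many weak signals there are.

Without symmetry, a group of $me^{-w}$ signals with exponentially spread strengths can be mistaken for centered exponential nulls of scale nearly $\ell(w)$. The left ends of those nulls would be hidden by the noise. The strongest $k$ members of the group reach about $u(w)+(W-w)\ell(w)$, which explains (4).

*Remark* 3.9 (On the scope of the lower bounds). Both lower bounds hold when $\mu$ is known. They also hold if validity is required only when all nulls are i.i.d. from a single law in $\mathcal C_\mu$, provided labels are scarce. The conditions are $n\le(m/k)^{1-\epsilon}$ in Theorem 3.6 and $n\le(m/s)^{1-\epsilon}$ in Theorem 3.7, for some fixed $\epsilon>0$. See Appendix D.

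## 4 Examples

In statements about $\theta^*$ below, take $k=m^{1-\beta}$ and $s=m^{1-\gamma}$ with $0<\gamma<\beta<1$.

**Gaussian noise.** Here $u(w)=\ell(w)=\sqrt{2w}+o(1)$. Put $v=\log\ell(W)=\frac12\log W+O(1)$. Both choices $z=v\pm v^{1/4}$ give
$$b(z)=\sqrt{2\log(m/k)}+\sqrt{\log\log(m/k)}+o(1).$$
At any fixed distance above this value, the worst-case power of SMS over $\Theta_1$ tends to one. At any fixed distance below it, that of every valid procedure is at most $\alpha+o(1)$.

With weak signals, maximizing $\sqrt{2w}\,(W-w)$ gives
$$\theta^*\sim\sqrt{2\gamma'}\,(\beta-\gamma')\,(\log m)^{3/2},\qquad \gamma'=\max\{\gamma,\beta/3\}.$$
Masking saturates at $s=m^{2/3}k^{1/3}$, where $\theta^*\sim(2W/3)^{3/2}$.

**Noise skewed by truncation.** Let $(g(X),A)$ be standard bivariate normal with correlation $\rho\in(0,1)$. The null density is proportional to $\phi(y)\Phi\{(c-\rho y)/\sqrt{1-\rho^2}\}$. Taking its centered version as $f$, we have
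$$u(w)\sim\sqrt{2(1-\rho^2)w},\qquad \ell(w)\sim\sqrt{2w}.$$
The boundary for strong signals is $\sqrt{2(1-\rho^2)W}$ to first order. The masking boundary has the same first-order value as for Gaussian noise, because it is governed by the left tail.

**Laplace noise.** Here $u(w)=\ell(w)=w-\log2$ for $w\ge\log 2$. The boundary for strong signals is $W+2\log W+O(1)$. The masking boundary satisfies $\theta^*\sim\gamma'(\beta-\gamma')(\log m)^2$ with $\gamma'=\max\{\gamma,\beta/2\}$.

## 5 Conclusion

A common mean and componentwise log-concavity can replace symmetry in mirror-based selection. The cost is small when all signals are strong, and can be much larger when weak signals are present. Both costs are unavoidable.

Our results require independent nulls. The constants in (2) and (3) are conservative, and we make no claim about power at moderate test sizes. The exact boundary with weak signals and bounded $s/k$ remains open.

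## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.*

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.*

Arias-Castro, E. and Jiang, H. (2021). Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.*

Barlow, R. E. and Marshall, A. W. (1964). Bounds for distributions with monotone hazard rate, I. *Ann. Math. Statist.*

*Conformal Mirror Statistics for Model Alignment: Uncertainty Quantification with FDR Control.* Manuscript.

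Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. *J. Amer. Statist. Assoc.*

Dümbgen, L., Kolesnyk, P. and Wilke, R. (2017). Bi-log-concave distribution functions. *J. Statist. Plann. Inference.*

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.*

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*

Gui, Y., Jin, Y. and Ren, Z. (2024). Conformal alignment: knowing when to trust foundation models with guarantees. *NeurIPS.*

Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.*

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Stat.*

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged).*

Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.*

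Xiang, D., Fithian, W., Ignatiadis, N., Soloff, J. A. and Weinstein, A. (2026). Estimating the local false discovery rate under an unknown symmetric null. arXiv:2606.11548.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A Proof of Proposition 3.4

We first show that a left quantile controls the decay of the right tail.

**Lemma A.1.** *Let $U$ have a log-concave density, distribution function $G$ and mean $\mathbb EU\le0$. For $0<p\le1/10$, define $a_G$ by $G(-a_G)=p$. Then $a_G>0$, and for $0\le x<\tau$,*
$$\bar G(\tau)\le\bar G(x)\,e^{-\psi_p((\tau-x)/a_G)}.$$

*Proof.* By (1), $G(0)\ge1/e>p$, so $a_G>0$. We may assume $\bar G(\tau)>0$. The function $H=-\log\bar G$ is convex. Put $d=\tau-x$ and $J=H(\tau)-H(x)$.

Comparing the slopes of $H$ on $[x,\tau]$ and $[-a_G,0]$ gives
$$J\ge\frac d{a_G}\log\frac{1-p}{1-1/e}\ge\frac d{3a_G}.$$

For $0<y\le d$, the slope of $H$ on $[-a_G,-a_G+y]$ is at most $J/d$. Hence
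$$\mathbb E(U+a_G)_+\ge\int_0^d(1-p)e^{-yJ/d}\,dy=(1-p)\,d\,\frac{1-e^{-J}}J\ge\frac{(1-p)d}{1+J}.$$

On the other side, $\log G$ is concave and $\log\{G(0)/p\}\ge1$. Thus $G(-a_G-y)\le pe^{-y/a_G}$ for $y\ge0$, and
$$\mathbb E(U+a_G)_+=\mathbb EU+a_G+\int_0^\infty G(-a_G-y)\,dy\le(1+p)a_G .$$
The last two displays give
$$1+J\ge\frac{1-p}{1+p}\cdot\frac d{a_G}\ge(1-2p)\frac d{a_G}.$$
Together, the two bounds on $J$ say that $J\ge\psi_p(d/a_G)$. $\square$

*Proof of Proposition 3.4.* The inequality is linear in the law of $U$, so it suffices to treat one log-concave component. Note that $\psi_p$ is increasing.

If $a_G\le a$, the lemma gives
$$e^{\psi_p((\tau-x)/a)}\,\bar G(\tau)\le\bar G(x)=\bar G(\tau)+\mathbb P(x<U\le\tau).$$
Thus $\bar G(\tau)\le\omega\,\mathbb P(x<U\le\tau)\le\mathbb EK(U)$.

If $a_G>a$, then $K(U)\ge p^{-1}e^{-\psi_p(\tau/a_G)}$ on the event $\{U\le-a_G\}$, which has probability $p$. The lemma with $x=0$ gives
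$$\mathbb EK(U)\ge e^{-\psi_p(\tau/a_G)}\ge\bar G(\tau). \qquad\square$$

## B Proof of Theorem 3.5

For a Borel set $T$, let $N(T)=\#\{j\in\mathcal H_0:Z_j\in T\}$ and $\nu(T)=\mathbb EN(T)$. We may assume $\mathcal H_0\neq\varnothing$.

**Lemma B.1.** *With probability at least $1-\delta$, every interval $T$ satisfies $|\sqrt{N(T)}-\sqrt{\nu(T)}|\le\lambda$.*

*Proof.* Fix $T$ with $\nu(T)>0$, and abbreviate $N=N(T)$ and $\nu=\nu(T)$. Independence gives $\mathbb Ee^{tN}\le\exp\{\nu(e^t-1)\}$ for all real $t$.

Take $e^t=\sqrt{y/\nu}$ and use $\log z\ge1-1/z$. Markov's inequality then bounds $\mathbb P(N\ge y)$ for $y>\nu$, and $\mathbb P(N\le y)$ for $0<y<\nu$, by $\exp\{-(\sqrt y-\sqrt\nu)^2\}$. Therefore
$$\mathbb P\big(|\sqrt N-\sqrt\nu|>\lambda-\sqrt2\big)\le\frac{2\delta}{m(m+1)}.$$

The measure $\nu$ is atomless, so we can partition $\mathbb R$ into $|\mathcal H_0|$ intervals of mass one. Apply a union bound to the at most $m(m+1)/2$ unions of consecutive cells. Every interval lies between two such unions, the smaller possibly empty, whose masses differ by at most $2$. Passing to an arbitrary interval therefore costs at most $\sqrt2$. $\square$

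*Proof of Theorem 3.5.* By (1), $\mathbb P(Y_i\ge\mu)\ge1/e$ for each $i$. Hence
$$\mathbb P(\widehat\mu<\mu)\le\mathbb P\{\mathrm{Bin}(n,1/e)<i_0\}\le\delta.$$
Work on the event, of probability at least $1-2\delta$, that $\widehat\mu\ge\mu$ and the conclusion of Lemma B.1 holds.

For every number $\mu'\ge\mu$ and all parameter values, Proposition 3.4 gives
$$\nu((\mu'+\tau,\infty))\le\int K(y-\mu')\,\nu(dy).$$
This statement is deterministic, so we may substitute $\mu'=\widehat\mu$.

Each term in (2) has intervals as its superlevel sets, and the two terms are bounded by $1/p$ and $\omega$. Thus
$$K(y-\widehat\mu)=\int I\{y\in T\}\,\Lambda(dT)$$
for a measure $\Lambda$ on intervals with total mass at most $B$. Minkowski's inequality in $L^2(\Lambda)$ yields
$$\Big\{\int\nu(T)\,\Lambda(dT)\Big\}^{1/2}\le\Big\{\int N(T)\,\Lambda(dT)\Big\}^{1/2}+\lambda\sqrt B\le\Big\{\sum_{j=1}^mK(M_j)\Big\}^{1/2}+\lambda\sqrt B .$$
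The last step uses $K\ge0$ to include the non-null units.

Applying Lemma B.1 to $(\widehat\mu+\tau,\infty)$ and taking the infimum over parameters gives $N((\widehat\mu+\tau,\infty))\le\widehat V(\tau)$. On this event, every admissible threshold has $\mathrm{FDP}\le\delta$. Hence $\mathrm{FDR}\le3\delta=\alpha$. $\square$

## C Proof of Theorems 3.6(i) and 3.7(i)

From now on, take $\mu=0$. By log-concavity, $u$ and $\ell$ are increasing and concave. They tend to infinity because $f>0$, and by (1) they are nonnegative at $w=1$. Consequently,
$$u(w)+\ell(w)=O(w),\qquad \ell(w)\le\frac{w-1}{w'-1}\,\ell(w')\quad(1<w'\le w). \tag{5}$$

**A common reduction.** The laws of $\widehat\mu$, indexed by $n$, are tight. Indeed, as $n\to\infty$ we have $i_0/n\to1/e$, so $\widehat\mu$ converges in probability to a finite quantile of $F$. Since $\widehat\mu$ is independent of $Z$, we may condition on $\widehat\mu=\Delta$ and argue uniformly over bounded $\Delta$ and over $\vartheta$ in the relevant class.

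It suffices to choose $(\tau,x,a,p)$ such that
$$\mathbb E\sum_jK(M_j)=o(k),\qquad B\log m=o(k),\qquad \max_{j\in S_\theta}\mathbb P(M_j\le\tau)\to0. \tag{6}$$
Indeed, these conditions give
$$\widehat V(\tau)\le2\sum_jK(M_j)+8\lambda^2B=o_P(k).$$
They also imply that a fraction $1-o_P(1)$ of $S_\theta$ has $M_j>\tau$. Since $|S_\theta|\ge k$, the threshold $\tau$ is admissible with probability tending to one, and the power tends to one.

*Proof of Theorem 3.6(i).* Note that $z\to\infty$. Choose
$$x=u(W+z)-\Delta,\qquad\tau=x+h,\qquad a=\ell(2W)+\Delta,\qquad p=1/10 .$$
Each signal satisfies $\mathbb P(M_j\le\tau)\le F(-\ell(z))=e^{-z}$.

The expected number of $M_j$ below $-a$ is at most $me^{-2W}=ke^{-W}$. The expected number in $(x,\tau]$ is at most $me^{-W-z}+3ke^{-z}=4ke^{-z}$. By (5), $\omega\le3a/h=O(\ell(W))$. Hence
$$\mathbb E\sum_jK(M_j)\le10ke^{-W}+O\big(k\,\ell(W)e^{-z}\big)=o(k).$$
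Finally, $B\log m=O((\log m)^2)=o(k)$. This verifies (6). $\square$

*Proof of Theorem 3.7(i).* Put $D=W-W_0=\log(s/k)$ and $\zeta=\eta/3$. Both $D$ and $W_0$ tend to infinity. Choose
$$x=u(W_0)-\Delta,\qquad\tau=(1+\eta/2)\theta^*-\Delta,\qquad a=\ell(W_0)+\Delta,\qquad p=\eta/20 .$$
Since $\theta^*\to\infty$, the last condition in (6) holds. We will use the strict inequality $(1-2p)(1+\eta/2)>1+\zeta$ to absorb $\Delta$.

Consider first the second term of $K$. Taking $w=W_0$ in (4) gives $\tau-x\ge(1+\eta/2)D\,\ell(W_0)$. For large $m$, therefore,
$$\psi_p((\tau-x)/a)\ge(1+\zeta)D-1 .$$
Thus $\omega=O(e^{-(1+\zeta)D})$ and $B=O(1)$. The window $(x,\tau]$ contains in expectation at most $me^{-W_0}+s=2s$ scores. It therefore contributes $O(ke^{-\zeta D})=o(k)$.

For large $m$, the first term of $K(M_j)$ is at most
$$\frac ep\exp\Big\{-\frac{(1+\zeta)\theta^*}{|Z_j|}\Big\}\,I\{Z_j<-\ell(W_0)\}.$$
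This is nonincreasing in $Z_j$, and $Z_j\ge\xi_j$. Moreover, $\xi_j$ has the law of $-\ell(\mathcal E)$ for a standard exponential variable $\mathcal E$. Substituting $w=W+y$ in the resulting integral bounds the total expected contribution by
$$\frac{ek}p\int_{-D}^\infty\exp\Big\{-y-\frac{(1+\zeta)\theta^*}{\ell(W+y)}\Big\}\,dy. \tag{7}$$

For $-D\le y\le0$, (4) gives $\theta^*\ge|y|\,\ell(W+y)$. The integrand is therefore at most $e^{-\zeta|y|}$ throughout the range of integration.

For any fixed $L>0$, we eventually have $\theta^*\ge L\,\ell(W-L)$. By (5), $\ell(W-L)/\ell(W+y)\to1$ for each fixed $y$. Since $L$ is arbitrary, the integrand tends to zero pointwise. Dominated convergence shows that (7) is $o(k)$, which verifies (6). $\square$

## D Proof of Theorems 3.6(ii) and 3.7(ii)

Put $c_0=f(0)$. The ratio $f/F$ is nonincreasing and $f/\bar F$ is nondecreasing, so
$$f(y)\ge c_0F(y)\quad(y\le0),\qquad f(y)\ge c_0\bar F(y)\quad(y\ge0). \tag{8}$$
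Concavity of $\log F$ and (1) also give, for $0<t<1$ and $w\ge1$,
$$f(-t\,\ell(w))\ge c_0\,e^{-1}e^{-tw}. \tag{9}$$

Let $\varepsilon_1,\varepsilon_2\to0$, $\sigma\to\infty$ and $\theta_0>0$. Consider the prior under which the $\vartheta_j$ are i.i.d. with
$$\vartheta_j=\begin{cases}\theta_0&\text{with probability }\varepsilon_1,\\ \theta_0+\sigma\mathcal E_j&\text{with probability }\varepsilon_2,\\ 0&\text{otherwise,}\end{cases}$$
where the $\mathcal E_j$ are standard exponential. Define
$$r(y)=\frac{\varepsilon_2}\sigma\,e^{-(y-\theta_0)/\sigma}\,I\{y\ge-\sigma\}.$$
This is a multiple of the density of $\sigma(\mathcal E-1)$, which is log-concave with mean zero. The next lemma says when the exponentially spread signals can be relabeled as nulls with this law.

**Lemma D.1.** *Suppose that, for some $d\to\infty$,*
$$\sup_{y\le\theta_0+d}\ \frac{r(y)}{f(y)+\varepsilon_1f(y-\theta_0)}\to0. \tag{10}$$
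*Then, under the prior, every valid procedure satisfies*
$$\mathbb P(|\widehat S|\ge Q)\le\alpha+\frac{m\varepsilon_1}{Q}+o(1),$$
*uniformly in $Q>0$.*

*Proof.* Under the prior, the $Z_j$ are i.i.d. with density
$$\tilde f(y)=(1-\varepsilon_1-\varepsilon_2)f(y)+\varepsilon_1f(y-\theta_0)+\tilde r(y),$$
where
$$\tilde r(y)=\frac{\varepsilon_2}\sigma\,e^{-(y-\theta_0)/\sigma}\;\mathbb E\big[e^{\xi/\sigma}I\{\xi\le y-\theta_0\}\big].$$

Log-concave laws have exponential moments near zero. Hence both $\mathbb Ee^{\xi/\sigma}$ and $\mathbb E[e^{\xi/\sigma}I\{\xi\le d\}]$ tend to one. Uniformly in $y$, we obtain:

- $\tilde r(y)\ge(1-o(1))\,r(y)$ for $y\ge\theta_0+d$;
- $\tilde r(y)\le(1+o(1))\,r(y)$ for $y\ge-\sigma$;
- $\tilde r(y)\le F(y)/\sigma=o(f(y))$ for $y<-\sigma$, by (8).

The first bound and (10) give a sequence $\kappa\to0$ for which
$$f^*:=(1-\kappa)(f+r)\le\tilde f\quad\text{on }\mathbb R.$$
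The other two bounds give $\tilde f(y)\le(1+o(1))f^*(y)+\varepsilon_1f(y-\theta_0)$. Thus, uniformly in $y$,
$$\frac{f^*(y)}{\tilde f(y)}\ge1-o(1)-\frac{\varepsilon_1f(y-\theta_0)}{\tilde f(y)}. \tag{11}$$

Now relabel the units. Given the data, independently declare each $j$ null with probability $f^*(Z_j)/\tilde f(Z_j)$. Conditional on the new labels, the scores are independent, and the null test scores have density $f^*/\int f^*\in\mathcal C_0$. The calibration scores still have density $f\in\mathcal C_0$, so Assumption 3.1 holds.

Averaging the FDR guarantee over the new labels gives
$$\alpha\ge\mathbb E\Bigg[\frac1{|\widehat S|\vee1}\sum_{j\in\widehat S}\frac{f^*(Z_j)}{\tilde f(Z_j)}\Bigg].$$
Restrict this expectation to $\{|\widehat S|\ge Q\}$ and apply (11). The last term of (11), evaluated at $Z_j$, has mean $\varepsilon_1$. Therefore
$$\alpha\ge(1-o(1))\,\mathbb P(|\widehat S|\ge Q)-m\varepsilon_1/Q. \qquad\square$$

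Since $\log(r/f)$ is convex on $[-\sigma,\infty)$, the maximum of $r/f$ on a compact subinterval is attained at an endpoint. We use this in both applications.

*Proof of Theorem 3.6(ii).* Put $v=\log\ell(W)$. The class $\Theta_1(\theta)$ shrinks as $\theta$ grows. We may therefore replace $z$ by $\max\{z,v/2\}$ and take $\theta=b(z)$. Then $z\to\infty$ and $z-v\to-\infty$.

Set $\pi=e^{(z-v)/2}\to0$, and choose
$$\varepsilon_1=2\pi e^{-W},\quad\varepsilon_2=2(1-\pi)e^{-W},\quad\theta_0=\theta,\quad\sigma=\ell(W)/2,\quad d=u(z).$$
Write $y_0=u(W+z)=\theta-\ell(z)$. We verify (10) in three steps.

1. By (5), $\theta=O(W)$, so $\theta/\sigma=o(W)$ and $r(-\sigma)\le e^{-W+o(W)}$. By (9) with $t=1/2$, this is $o(f(-\sigma))$.

2. Eventually $\ell(z)\le\ell(W)=2\sigma$, so $r(y_0)=O(e^{-W-v})$. By (8), $f(y_0)\ge c_0e^{-W-z}$. With the first step, this shows that $r/f\to0$ uniformly on $[-\sigma,y_0]$.

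3. For $y\in[y_0,\theta+d]$, we have $y-\theta\in[-\ell(z),u(z)]$. Hence (8) gives $\varepsilon_1f(y-\theta)\ge2c_0\pi e^{-W-z}$. As $r(y)\le r(y_0)$, the ratio in (10) is $O(e^{z-v}/\pi)=O(\pi)$.

Lemma D.1 with $Q=k\sqrt\pi$ now gives $\mathbb P(|\widehat S|\ge Q)\le\alpha+o(1)$.

The number of signals is $\mathrm{Bin}(m,2k/m)$, so $\vartheta\in\Theta_1(\theta)$ with prior probability tending to one. On that event,
$$\frac{|\widehat S\cap S_\theta|}{|S_\theta|}\le I\{|\widehat S|\ge Q\}+\sqrt\pi .$$
The infimum of the power is at most its conditional prior average, which is at most $\alpha+o(1)$. $\square$

*Proof of Theorem 3.7(ii).* We may take $\theta=(1-\eta)\theta^*$. Let $w$ attain the maximum in (4), so that $w\ge W_0\to\infty$. Choose $\varepsilon_1=0$ and
$$\varepsilon_2=\min\{2e^{-w},\tfrac12e^{-W_0}\},\quad\theta_0=(1-\eta)u(w),\quad\sigma=(1-\eta/2)\ell(w),\quad d=\eta\,u(w).$$

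To verify (10), we check the endpoints of $[-\sigma,u(w)]$. By (5), $\theta_0/\sigma=o(w)$, so $r(-\sigma)\le e^{-w+o(w)}$. This is $o(f(-\sigma))$ by (9). At the other endpoint, $r(u(w))\le2e^{-w}/\sigma$, which is $o(f(u(w)))$ by (8). Lemma D.1 with $Q=1$ gives
$$\mathbb P(\widehat S\ne\varnothing)\le\alpha+o(1).$$

It remains to show that the prior concentrates on $\Theta_2(\theta)$. The number of signals is binomial with mean at most $s/2$. Since $(\theta-\theta_0)/\sigma\le(1-\eta/2)(W-w)$, the binomial variable $|S_\theta|$ has mean
$$m\varepsilon_2e^{-(\theta-\theta_0)/\sigma}\ge k\,\varepsilon_2e^{w}\,e^{\eta(W-w)/2}.$$
If $\varepsilon_2=2e^{-w}$, this is at least $2k$. Otherwise $W-w\ge\log(s/k)-\log4$ and $\varepsilon_2e^w\ge1/2$, so it is again at least $2k$ for large $m$.

Chebyshev's inequality gives $\mathbb P\{\vartheta\in\Theta_2(\theta)\}\to1$. Averaging over the prior conditioned on this event completes the proof. $\square$

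*Proof of Remark 3.9.* Only laws with $\mu=0$ were used above, so knowledge of $\mu$ does not affect the argument.

For the second claim, draw the calibration scores in the relabeled model from $f^*/\int f^*$, so that all nulls are i.i.d. This changes their joint law by at most
$$n\int r=n\,\varepsilon_2e^{1+\theta_0/\sigma}$$
in total variation. In the two constructions, this is at most $ne^{-W+o(W)}$ and $ne^{-w+o(w)}$ respectively, where $w\ge W_0$. Both tend to zero under the stated conditions, so the conclusion of Lemma D.1 is unchanged. $\square$
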